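# An Inexact Path-Following Algorithm for Convex QP with $\tilde O(n^{3/2}\log\kappa)$ Iterations, Independent of the Accuracy and the Hessian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex quadratic programming (CQP) with $n$ nonnegative variables, constraint matrix $A$ and Hessian $VE^2V^T+Q$, where $V$ has $l$ columns and $E,Q$ are diagonal. Lu, Monteiro and O'Neal showed that, from a sufficiently large infeasible starting point, an $\epsilon$-solution can be found in $O(n^2\log\epsilon^{-1})$ iterations. Each of their iterations approximately solves a hybrid augmented normal equation (HANE).

We keep their size condition on the starting point and assume that an upper bound $\kappa$ is known for the circuit imbalance of the matrix formed by $A$ and $V$. We prove that $O(n^{3/2}\log^2N\,\log(N\kappa))$ iterations suffice, where $N=3n+l$. This bound does not depend on $\epsilon$, the right-hand side, the linear costs, $E$ or $Q$. Each HANE is solved to a relative accuracy that depends only on $N$ and $\kappa$, with an arbitrary preconditioner. Besides an $O(N^3)$ setup, the algorithm uses $O(n\log N)$ rounds of exact linear algebra costing $O(n^3)$ operations each. All counts refer to a real-number model.

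## 1 Introduction

In this paper we give an iteration bound that is independent of the required accuracy for the CQP problem

$$\min\{\tfrac12x^T\mathbf Qx+c^Tx:\ Ax=b,\ x\ge0\},\qquad \mathbf Q=VE^2V^T+Q. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $V\in\mathbb R^{n\times l}$, $E$ is positive diagonal and $Q$ is nonnegative diagonal. Any positive semidefinite Hessian can be written this way, but our bound depends on the factor $V$ that is used.

Lu, Monteiro and O'Neal [8] solve (1) by an infeasible path-following method. Each *outer iteration* applies an iterative solver, whose steps are the *inner iterations*, to a HANE. This is a system $Hu=h$ with

$$H=\hat A\hat D^2\hat A^T,\qquad \hat A=\begin{pmatrix}A&0\\V^T&I\end{pmatrix},\qquad \hat D=\begin{pmatrix}D&0\\0&E^{-1}\end{pmatrix}, \tag{2}$$

where $D^{-2}-Q$ is positive diagonal. Theorem 2.2 of [8] bounds the number of outer iterations by $O(n^2\log\epsilon^{-1})$. With the maximum weight basis (MWB) preconditioner, the number of inner iterations per outer iteration is bounded in terms of $\hat A$ alone.

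We bound the number of outer iterations in terms of $\hat A$ alone as well. Given an upper bound $\kappa$ on the circuit imbalance of $\hat A$, our algorithm meets the accuracy requirements of [8, Theorem 2.2] in

$$O\big(n^{3/2}\log^2N\,\log(N\kappa)\big),\qquad N=3n+l,$$

outer iterations, for every $\epsilon$. The algorithm differs from that of [8]. It takes short steps on a sequence of auxiliary problems, and it sets these up by exact dense linear algebra $O(n\log N)$ times.

Bounds that depend only on a matrix originate with Tardos [13]. For linear programming (LP), Vavasis and Ye [14] obtained $O(n^{3.5}\log(\bar\chi_A+n))$ iterations. Dadush, Huiberts, Natura and Végh [2] reduced this to $O(n^{2.5}\log n\log(\bar\chi^*_A+n))$, where $\bar\chi_A^*$ is optimized over column scalings. The logarithms of $\bar\chi_A+n$ and of the circuit imbalance plus $n$ have the same order [4]. Dadush, Natura and Végh [3] solve an LP exactly by $O(mn)$ approximate solves, and the recent preprint [16] announces a strongly polynomial LP algorithm using $O(nm^2+m^{50})$ operations.

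For CQP, Gondzio [5] analyzes a feasible inexact method with $O(\sqrt n\log\epsilon^{-1})$ iterations. Granot and Skorin-Kapov [6] removed the dependence on $b$ and $c$ for strictly convex problems. Independence of the quadratic weights was obtained by Végh [15] for network flows, and by Cui, Li and Miao [1] for separable problems with integer matrices. Thus such independence is already known for operation counts. Our contribution is an iteration bound with this independence and with exponent $3/2$. To our knowledge, the best published exponent in an iteration bound of this type is $5/2$, even for LP.

Informally, the entries of a solution have at most $n$ orders of magnitude, which form up to order $n^2$ pairs of a primal and a dual magnitude. We treat an entire antichain of such pairs in one path-following run, so that $O(n)$ phases suffice. The Hessian weights add further scales for the *ratio* of dual to primal magnitudes. A binary search, carried out on all of its branches at once, handles these at logarithmic cost.

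Several ingredients are classical. Layers of variables come from [14], and certifying bounds by circuit proximity follows [13, 3]. We also use primal-dual regularization in the spirit of [12], the short-step analysis of [7, 9], and the two-stage initialization of [10].

Section 2 states the algorithm and the main theorem. Section 3 describes the path-following runs and bounds their inner iterations. Section 4 proves the results of Section 2, and Section 5 contains final remarks.

### 1.1 Terminology and Notation

The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$. Products, quotients and roots of vectors are componentwise. A pair $v=(x,s)$ is *complementary* if $v\ge0$ and $x^Ts=0$. For $\rho>0$ we set $\|v\|_\rho=\|(x,s/\rho)\|$ and write $\mathrm{dist}_\rho$ for the associated distance.

A $k$-dimensional subspace of $\mathbb R^{2k}$ is *symmetric monotone* if $\xi^T\zeta\ge0$ and $\xi^T\tilde\zeta=\tilde\xi^T\zeta$ for all its elements $(\xi,\zeta)$ and $(\tilde\xi,\tilde\zeta)$.

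A nonzero vector of a subspace $\mathcal W\subseteq\mathbb R^k$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(\mathcal W)$ is the largest absolute ratio of two nonzero entries of an elementary vector. We use two known facts.

- **(F1)** Every $f\in\mathcal W$ is a sum of at most $k$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $f$ [11].
- **(F2)** We have $\kappa(\mathcal W^\perp)=\kappa(\mathcal W)$. Also, $\kappa(\ker\hat A)$ is the largest absolute entry of $\mathsf B^{-1}\hat A$ over all bases $\mathsf B$ of $\hat A$ [4].

As in [8], a solver has *complexity* $\Upsilon$ if it reduces the error $\|u-H^{-1}h\|_H$ by a factor $\chi\ge1$ within $\Upsilon(\chi)$ iterations. Here $\|u\|_H^2=u^THu$.

An *operation* is a real arithmetic operation, a comparison, a square root, or an exponent conversion $t\mapsto\lceil\log_\Gamma t\rceil$ or $j\mapsto\Gamma^j$, for the base $\Gamma$ defined below.

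## 2 Outer Iteration Framework

Subsection 2.1 replaces (1) by a positive definite complementarity problem. Subsection 2.2 specifies what the path-following runs must deliver. Subsection 2.3 states the algorithm and its complexity.

### 2.1 A Regularized Problem

For $w=(x,s,y,z)$, define as in [8]

$$\mu(w)=x^Ts/n,\qquad r(w)=\big(Ax-b,\ \ A^Ty+s+Vz-Qx-c,\ \ EV^Tx+E^{-1}z\big).$$

The point $w$ is optimal if $r(w)=0$ and $(x,s)$ is complementary. We make three assumptions.

**Assumption 1.** $\mathrm{rank}(A)=m<n$.

**Assumption 2.** A point $w^0$ is given with $(x^0,s^0)>0$ and $(x^0,s^0)\ge(x^{\rm opt},s^{\rm opt})$ for some optimal $w^{\rm opt}$.

**Assumption 3.** A number $\kappa\ge\kappa(\ker\hat A)$ is given.

We fix the constants

$$K=100N\kappa,\qquad k_0=\lceil\log_2(14N)\rceil,\qquad \Gamma=K^{7k_0+8},\qquad \theta=\Gamma^{-3}.$$

Thus $\log\Gamma=\Theta(\log N\log(N\kappa))$. The *level* of $t>0$ is $\mathrm{lev}(t)=\lceil\log_\Gamma t\rceil$.

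For $\vartheta\in(0,1]$, define $\Phi_\vartheta(x,s)=(x',s')$ by the two shears

$$s'=s+\vartheta x,\qquad x'=x+\vartheta s'.$$

**Lemma 2.1.** *Let $\mathcal L$ be symmetric monotone and let $v=(x,s)$.*

*(a) The set $\Phi_\vartheta(v+\mathcal L)$ has the form $\{s'=Mx'+q\}$, where $M$ is symmetric and $(\vartheta/2)I\preceq M\preceq\vartheta^{-1}I$.*

*(b) If $(x',s')=\Phi_\vartheta(v)\ge0$, $v^c$ is complementary and $\mathrm{dist}(v-v^c,\mathcal L)\le f$, then*

$$\|\Phi_\vartheta(v)-v\|=\vartheta\|(x,s')\|\le\max\Big\{2\vartheta\|v^c\|,\ 12f,\ 2\sqrt{\vartheta\,x'^Ts'}\Big\}.$$

Let $\epsilon\in(0,1]$, let $R=\|(x^0,s^0)\|$, and let $R_0$ be the least entry of $(x^0,s^0)$. Put

$$\eta=\frac{\epsilon\,(x^0)^Ts^0}{10R^2},\qquad \delta=\frac{\eta R_0}{22R}. \tag{3}$$

The affine space $\mathcal A=\{(x,s):Ax=b,\ s-\mathbf Qx-c\in\mathcal R(A^T)\}$ has a symmetric monotone direction space $\mathcal L_0$. From now on, $M$ and $q$ are defined by $\Phi_\delta(\mathcal A)=\{s=Mx+q\}$.

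Since $M\succ0$, this set contains exactly one complementary pair, which we denote by $v^*=(x^*,s^*)$. Lemma 2.1(b), applied with $v^c=(x^{\rm opt},s^{\rm opt})$ and $f=0$, gives $\|v^*\|\le(1+\delta)2R\le4R$.

For a partition $(B,J,Z)$ of $\{1,\dots,n\}$ with $J\ne\emptyset$, let

$$\mathcal A_J=\{(x_J,s_J):\ s=Mx+q,\ s_B=0,\ x_Z=0\}.$$

Its direction space $\mathcal L_J$ is the graph of $M_J=M_{JJ}-M_{JB}M_{BB}^{-1}M_{BJ}$. The dependence on $B$ and $Z$ is suppressed. Finally, let $\Omega$ consist of the numbers $Q_{ii}+\delta$, $E_{jj}^2$ and $1/\delta$, so that $|\Omega|\le N$.

The constants in the next result do not depend on $E$, $Q$ or $\delta$.

**Proposition 2.2.**

*(a) If $\zeta=M\xi$ and $\xi_i\zeta_i<0$, then some $k$ satisfies $\xi_k\zeta_k>0$, $|\xi_k|\ge|\xi_i|/K$ and $|\zeta_k|\ge|\zeta_i|/K$.*

*(b) If $s=Mx+q$ and $\rho>0$, then*

$$\mathrm{dist}_\rho\big((x_J,s_J),\mathcal A_J\big)\le K^2\max\{\|x_Z\|_\infty,\ \|s_B\|_\infty/\rho\}.$$

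*The same holds with $q$ replaced by $0$ and $\mathcal A_J$ by $\mathcal L_J$.*

*(c) Every eigenvalue of $M_J$ is within a factor $K^3$ of an element of $\Omega$.*

### 2.2 Tasks and Chains

**Definition 1.** A *task* consists of a partition $(B,J,Z)$ with $J\neq\emptyset$, an integer power $\rho$ of $\Gamma$, and numbers $\alpha,\beta>0$ with $\|x_Z^*\|_\infty\le\alpha$ and $\|s_B^*\|_\infty\le\beta$.

An *answer* consists of a number $\tau>\max\{\alpha,\beta/\rho\}$ and a partition $(J',J'')$ of $J$ such that

$$s_i^*\le\rho\tau\quad(i\in J'),\qquad x_i^*\le\tau\quad(i\in J''), \tag{4}$$

and such that every complementary pair $v^c$ indexed by $J$ satisfies

$$\tau\le K^5\max\{\alpha,\ \beta/\rho,\ \mathrm{dist}_\rho(v^c,\mathcal A_J),\ \theta\|v^c\|_\rho\}. \tag{5}$$

A *chain* is a sequence of tasks with $B_t\cup J_t\subseteq B_{t+1}$ and $\rho_t<\rho_{t+1}$ for all $t$.

**Proposition 2.3.** *All tasks of a chain can be answered using a total of $O(\sqrt n\log\Gamma)$ outer iterations and $O(n^3)$ further operations.*

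Let $\mathcal S$ be the set of integers within distance $6$ of $\log_\Gamma\omega$ for some $\omega\in\Omega$. Then $|\mathcal S|\le13N$. The following procedure searches an integer interval $I$ for the right exponent of $\rho$.

**Procedure Search$(B,J,Z,\alpha,\beta,I)$:**

1. If $J$ or $I$ is empty, return.
2. If $I\cap\mathcal S\neq\emptyset$, let $j$ be a median element of this set and answer the task with $\rho=\Gamma^j$. Then call
   - Search$(B,\ J',\ Z\cup J'',\ \tau,\ \beta,\ I\cap(-\infty,j))$ and
   - Search$(B\cup J',\ J'',\ Z,\ \alpha,\ \rho\tau,\ I\cap(j,\infty))$.
3. Otherwise write $I=[j^-,j^+]$ and $\rho^\pm=\Gamma^{j^\pm}$, and compute
$$\hat p=1+\mathrm{lev}\max\{\alpha,\ \mathrm{dist}_{\rho^+}(0,\mathcal A_J)\},\qquad \hat d=1+\mathrm{lev}\max\{\beta,\ \rho^-\mathrm{dist}_{\rho^-}(0,\mathcal A_J)\}.$$
For each $i=-4,\dots,4$, answer the task with $\rho=\Gamma^j$, where $j$ is the point of $I$ nearest to $\hat d-\hat p+i$.

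By Definition 1, the recursive calls have valid bounds $\alpha,\beta$. Each recursive call has at most half as many elements in $I\cap\mathcal S$ as its parent, so the depth is at most $k_0$.

### 2.3 The Algorithm and Its Complexity

Each index $i$ carries an integer *label* $(p_i,d_i)$ with

$$x_i^*\le\Gamma^{p_i},\qquad s_i^*\le\Gamma^{d_i}. \tag{6}$$

Labels are compared componentwise. Let $\ell_+=\mathrm{lev}(4R)$, let $\ell_0$ be the largest integer with $\Gamma^{\ell_0}\le\delta^2R/(3n)$, and let $\ell_-=\ell_0-3n-3$.

**Layered Inexact Algorithm:**

1. Give every index the label $(\ell_+,\ell_+)$.
2. While some $i$ has $\min\{p_i,d_i\}>\ell_0$, perform the following *phase*.

   **(a) Form layers.** Replace each label by a maximal label that dominates it. Indices with equal labels form a *layer*. Number the layers so that their labels satisfy $p^1>\dots>p^T$ and $d^1<\dots<d^T$, and put $d^0=p^{T+1}=\ell_-$.

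   The *data of the run* $[t,t']$ are as follows. The set $J$ is the union of layers $t,\dots,t'$, the set $B$ is the union of the earlier layers, and $Z$ is the union of the later ones. The bounds are $\alpha=\Gamma^{p^{t'+1}}$ and $\beta=\Gamma^{d^{t-1}}$.

   **(b) Remove layers.** Repeat the following $\lceil\log_{3/2}n\rceil$ times.
   - For $1<t<T$, answer the task with the data of $[t-1,t+1]$ and $\rho=\Gamma^{d^{t-1}-p^{t+1}}$. Layer $t$ *passes* if $\tau\le\Gamma^{p^{t+1}}$.
   - Choose a maximal set of pairwise nonadjacent passing layers. For each chosen $t$, move its indices in $J'$ to layer $t-1$ and its other indices to layer $t+1$. Moved indices take the label of their new layer. Renumber the layers.

   **(c) Search.** For each run $[t,t']$ of one or two layers, call Search with its data and
   $$I=[\,d^{t-1}+1-p^{t'},\ \ d^{t}-p^{t'+1}-1\,].$$

   **(d) Update.** For every answer found in (c), set $d_i\leftarrow\min\{d_i,\mathrm{lev}(\rho\tau)\}$ on $J'$ and $p_i\leftarrow\min\{p_i,\mathrm{lev}(\tau)\}$ on $J''$.
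3. Let $B=\{i:d_i\le\ell_0\}$ and let $Z$ be its complement. Solve $s'=Mx'+q$, $s'_B=0$, $x'_Z=0$. Extend $\Phi_\delta^{-1}(x',s')\in\mathcal A$ to a point $\hat w$ with $r(\hat w)=0$. Output $w=(1-\eta)\hat w+\eta w^0$.

By Definition 1, all steps preserve (6) and keep both entries of every label above $\ell_-$. The main result is proved in Subsection 4.3.

**Theorem 2.4.** *Suppose that $E$ and $Q$ are diagonal and Assumptions 1–3 hold. For every $\epsilon\in(0,1]$, the algorithm outputs $w$ with*

$$(x,s)>0,\qquad \mu(w)\le\epsilon\mu(w^0),\qquad r(w)=\eta\,r(w^0),\qquad 0<\eta\le\epsilon.$$

*The number $\nu$ of phases satisfies both $\nu\le3n+1$ and $\nu=O\big(1+\log_\Gamma(R/(\epsilon R_0))\big)$. The number of outer iterations is $O(\nu\sqrt n\log N\log\Gamma)$, and hence*

$$O\big(n^{3/2}\log^2N\,\log(N\kappa)\big).$$

*Each outer iteration uses $\Upsilon(\Gamma^{O(1)})$ inner iterations on one HANE and $O(nN)$ other operations. All remaining work takes $O(N^3+\nu n^3\log N)$ operations.*

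If $x^0=s^0$ is a multiple of $e$, the second bound on $\nu$ also gives $O(\sqrt n\log N\,(\log\Gamma+\log\epsilon^{-1}))$ outer iterations.

## 3 Inner Iteration Complexity

Subsection 3.1 describes the path-following run used to answer a chain. Subsection 3.2 specializes the resulting bounds.

### 3.1 Inexact Path-Following on an Auxiliary Problem

For a positive vector $\bar\rho\in\mathbb R^n$, the subspace

$$\mathcal L(\bar\rho)=\{(\sqrt{\bar\rho}\,\xi,\ \zeta/\sqrt{\bar\rho}\,):\ \zeta=M\xi\}$$

is symmetric monotone. By Lemma 2.1(a), $\Phi_\theta(\mathcal L(\bar\rho))$ is the graph of a matrix $\tilde M$ with $(\theta/2)I\preceq\tilde M\preceq\theta^{-1}I$. We first show that Newton systems for $\tilde M$ reduce to HANEs for the original matrix $\hat A$.

**Lemma 3.1.** *Let $\gamma\in\mathbb R^n$ be positive, let $t\in\mathbb R^n$, and let $(\tilde M+\mathrm{Diag}(\gamma))\Delta x=t$. Then $\Upsilon(\chi)$ inner iterations on one HANE give a vector $\widetilde{\Delta x}$ with*

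$$\|\sqrt\gamma\,(\widetilde{\Delta x}-\Delta x)\|\le\chi^{-1}\|t/\sqrt\gamma\|.$$

**Proof:** Put $\Delta s=\tilde M\Delta x$. There is $(\xi,\zeta)\in\mathcal L_0$ with $(\Delta x_i,\Delta s_i)=T^i(\xi_i,\zeta_i)$ for every $i$, where $T^i$ is the $2\times2$ matrix obtained by composing $\Phi_\delta$, the scaling and $\Phi_\theta$. This matrix is nonnegative and has determinant $1$.

The system therefore reads $a\xi+a'\zeta=t$, where

$$a_i=\gamma_iT^i_{11}+T^i_{21},\qquad a_i'=\gamma_iT^i_{12}+T^i_{22}.$$

Moreover,

$$a_ia_i'\ge\gamma_iT^i_{11}T^i_{22}\ge\gamma_i,\qquad \Delta x_i=(\xi_i+T^i_{12}t_i)/a_i'. \tag{7}$$

Membership in $\mathcal L_0$ means that $A\xi=0$ and $\zeta=Q\xi-A^T\Delta y-V\Delta z$ for some $\Delta y$, with $\Delta z=-E^2V^T\xi$. Set $D^{-2}=Q+\mathrm{Diag}(a/a')$ and $u=(\Delta y,\Delta z)$. Then

$$(\xi,E^{-2}\Delta z)=\hat D^2\big(\hat A^Tu+(t/a',0)\big),\qquad Hu=-\hat A\hat D^2(t/a',0).$$

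Since $\hat D\hat A^TH^{-1}\hat A\hat D$ is an orthogonal projection, we have $\|u\|_H\le\|D(t/a')\|\le\|t/\sqrt\gamma\|$.

Run the solver from $0$ to obtain $\tilde u$, and define $\tilde\xi$ and $\widetilde{\Delta x}$ by the formulas above. By (7),

$$\|\sqrt\gamma(\widetilde{\Delta x}-\Delta x)\|\le\|D^{-1}(\tilde\xi-\xi)\|\le\|\tilde u-u\|_H\le\chi^{-1}\|t/\sqrt\gamma\|.\qquad\blacksquare$$

**Theorem 3.2.** *Let $\tilde M$ and a vector $g$ with $\|g\|\le\theta^{-3}$ be given. In $O(\sqrt n\log\Gamma)$ outer iterations one can compute positive pairs satisfying*

$$s=\tilde Mx+g,\qquad \|Xs-\mu e\|\le\mu/10,\qquad \|(x,s)\|\le\theta^{-6},$$

*for a sequence of values $\mu$ that decreases from $\theta^{-8}$ to $1$ with successive ratios at least $0.9$. Each outer iteration uses $\Upsilon(\Gamma^{O(1)})$ inner iterations and $O(nN)$ other operations.*

**Proof:** *One step.* Suppose that $(x,s)>0$ and $\|Xs-\mu e\|\le\mu/4$. Let

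$$\Delta s=\tilde M\Delta x,\qquad S\Delta x+X\Delta s=\mu e-Xs+f,\qquad \|f\|\le\mu/50. \tag{8}$$

Because $\Delta x^T\Delta s\ge0$,

$$\|\Delta x\,\Delta s\|\le\tfrac12\|(XS)^{-1/2}(S\Delta x+X\Delta s)\|^2\le\frac{(0.27\mu)^2}{1.5\mu}<\frac{\mu}{20}.$$

The full step $(x^+,s^+)$ thus satisfies $\|X^+s^+-\mu e\|\le\mu/10$. It is positive, since $x_i^+s_i^+>0$ and $s_ix_i^++x_is_i^+=x_is_i+\mu+f_i>0$. We may now multiply $\mu$ by any factor within $1/(10\sqrt n)$ of $1$ and repeat.

*Size of the iterates.* Suppose also that the linear term has norm at most $\theta^{-3}$ and that $1\le\mu\le\theta^{-8}$. Then

$$\theta\|x\|^2/2\le x^T\tilde Mx\le2n\mu+\theta^{-3}\|x\|.$$

Hence $\|x\|\le4\sqrt n\,\theta^{-9/2}$ and $\|(x,s)\|\le\theta^{-6}$. Since $x_is_i\ge3/4$, all entries of $x$ and $s$ are also at least $3\theta^6/4$.

An error $\Delta$ in the Newton direction produces $f=X(\tilde M+X^{-1}S)\Delta$. Therefore Lemma 3.1, with $\gamma=s/x$ and $\chi=\Gamma^{O(1)}$, achieves (8). The vector $\Delta s$ is obtained by one multiplication with $\tilde M$.

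*Initialization.* Start at $x=s=e$ and $\mu=1$, with the linear term $g^0=e-\tilde Me$. Its norm is at most $\theta^{-3}$. Increase $\mu$ to $\theta^{-8}$ by the steps above, and then replace $g^0$ by $g$ while keeping $x$. This changes $Xs$ by at most $8\sqrt n\,\theta^{-15/2}\le\mu/10$, so $s$ remains positive. Take one step at the same $\mu$, and then decrease $\mu$ to $1$. $\blacksquare$

### 3.2 Particular Solvers and Matrices

Lemma 3.1 uses the solver only through $\Upsilon$, so any positive definite preconditioner $G$ is allowed. The preconditioned conjugate gradient method needs $O(\sqrt{\mathrm{cond}(G^{-1}H)}\,\log\Gamma)$ inner iterations per outer iteration.

For the MWB preconditioner, [8, Subsection 3.2] shows that $\mathrm{cond}(G^{-1}H)\le\varphi^2$, where $\varphi=\max_{\mathsf B}\|\mathsf B^{-1}\hat A\|$. By (F2), $\kappa=\varphi$ satisfies Assumption 3. With this choice, the number of inner iterations over the entire algorithm is

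$$O\big(\varphi\,n^{3/2}\log^3N\,\log^2(N\varphi)\big).$$

If $\hat A$ is totally unimodular, as for separable quadratic network flows, we can take $\kappa=1$. The number of outer iterations is then $O(n^{3/2}\log^3N)$.

## 4 Technical Results

This section proves the results of Section 2 in the order in which they were stated.

### 4.1 Proofs of Lemma 2.1 and Proposition 2.2

**Proof of Lemma 2.1:** (a) If $(\xi,\zeta)\in\mathcal L$ has image $(\xi',\zeta')$, then

$$\xi'^T\zeta'=\xi^T\zeta+\vartheta\|\xi\|^2+\vartheta\|\zeta'\|^2\ge\max\{\vartheta\|\xi'\|^2/2,\ \vartheta\|\zeta'\|^2\}.$$

Thus $\xi'=0$ implies $\zeta'=0$, and the image is a graph by dimension counting. Both shears preserve the form $\xi^T\tilde\zeta-\tilde\xi^T\zeta$, so its matrix is symmetric. The displayed inequality gives the eigenvalue bounds.

(b) Put $\bar v=(x,s')$. Expanding the products gives

$$\vartheta\,\bar v^T(\bar v-v^c)=(x'-x^c)^T(s'-s^c)-(x-x^c)^T(s-s^c)\le x'^Ts'+f\|v-v^c\|+f^2/2.$$

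The inequality uses nonnegativity and complementarity for the first product, and monotonicity of $\mathcal L$ for the second.

Suppose that $\|\bar v\|\ge2\|v^c\|$ and $\vartheta\|\bar v\|\ge12f$. Since $\|v\|\le2\|\bar v\|$, we obtain

$$\vartheta\|\bar v\|^2/2\le x'^Ts'+3f\|\bar v\|\le x'^Ts'+\vartheta\|\bar v\|^2/4.$$

Hence $\vartheta\|\bar v\|\le2\sqrt{\vartheta x'^Ts'}$. $\blacksquare$

For Proposition 2.2 we use the subspace

$$\mathcal W=\{(\xi,\ \bar\xi,\ \xi-\bar\xi,\ V^T\bar\xi):\ \xi\in\mathbb R^n,\ A\bar\xi=0\}\subseteq\mathbb R^N.$$

**Lemma 4.1.** *If $f\in\mathcal W$, $\pi\in\mathcal W^\perp$ and $f_i\pi_i\neq0$, then there is an index $k$ such that $f_k\pi_k$ has the opposite sign, $|f_k|\ge|f_i|/K$ and $|\pi_k|\ge|\pi_i|/K$.*

**Proof:** We first check that $\kappa(\mathcal W)\le\kappa$. An elementary vector with $\bar\xi=0$ has exactly two nonzero entries, and they are equal.

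If $\bar\xi\ne0$, minimality forces $\xi_j=0$ or $\xi_j=\bar\xi_j$ for each $j$. In this case $(\bar\xi,-V^T\bar\xi)$ is elementary in $\ker\hat A$, since a vector of smaller support could be extended by the same choices. All ratios of nonzero entries are therefore at most $\kappa$ in absolute value.

By (F1), there are elementary summands $f^0$ of $f$ and $\pi^0$ of $\pi$ with $|f^0_i|\ge|f_i|/N$ and $|\pi_i^0|\ge|\pi_i|/N$. They are orthogonal, so some $f_k^0\pi_k^0$ has the sign opposite to that of $f_i\pi_i$. Then $|f_k|\ge|f_k^0|\ge|f_i|/(N\kappa)$. The same estimate holds for $\pi$ by (F2). $\blacksquare$

**Proof of Proposition 2.2:** Given $\zeta=M\xi$, let $(\bar\xi,\bar\zeta)=\Phi_\delta^{-1}(\xi,\zeta)\in\mathcal L_0$. Then $\xi-\bar\xi=\delta\zeta$. Define

$$f=(\xi,\ \bar\xi,\ \xi-\bar\xi,\ V^T\bar\xi),\qquad \pi=(\zeta,\ -(Q+\delta I)\bar\xi,\ -\zeta,\ -E^2V^T\bar\xi).$$

The product of $\pi$ with $(a,\bar a,a-\bar a,V^T\bar a)\in\mathcal W$ is $(\bar\zeta-\mathbf Q\bar\xi)^T\bar a=0$. Thus $f\in\mathcal W$ and $\pi\in\mathcal W^\perp$. For $k>n$ we have $\pi_k=-\omega_kf_k$ with $\omega_k\in\Omega$.

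(a) Apply Lemma 4.1. A positive product $f_k\pi_k$ is possible only for $k\le n$.

(b) Since $M_J+\rho I\succ0$, there is a solution $(\tilde x,\tilde s)$ of the same affine equation with $\tilde s_B=0$, $\tilde x_Z=0$ and $\rho\tilde x_J+\tilde s_J=\rho x_J+s_J$. The difference $(\xi,\zeta)=(x-\tilde x,s-\tilde s)$ has $\zeta_J=-\rho\xi_J$.

For $i\in J$ with $\xi_i\neq0$, the index $k$ from (a) must lie in $B\cup Z$. Consequently,

$$|\xi_i|=|\zeta_i|/\rho\le K\max\{\|x_Z\|_\infty,\ \|s_B\|_\infty/\rho\}.$$

The claim follows from $\sqrt{2n}\le K$.

(c) Extend an eigenvector $\xi_J$ with eigenvalue $\lambda$ so that $\xi_Z=0$ and $\zeta_B=0$. Normalize it so that $\xi_i=\|\xi_J\|_\infty=1$ for some $i\in J$. The first $n$ products $f_k\pi_k$ are nonnegative, so Lemma 4.1 gives $k>n$ with $|f_k|\ge1/K$ and $|\pi_k|\ge\lambda/K$. From $f^T\pi=0$ we obtain

$$\omega_kf_k^2=\pi_k^2/\omega_k\le\lambda\|\xi_J\|^2\le n\lambda.$$

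Hence $\lambda/(nK^2)\le\omega_k\le nK^2\lambda$. $\blacksquare$

### 4.2 Proof of Proposition 2.3

**The auxiliary problem.** Divide the chain into $88$ subchains according to the residue of the task index. It suffices to treat one of them, so assume that $\rho_{t+1}\ge\Gamma^{88}\rho_t$.

Set $\bar\rho_i=\rho_t$ on $J_t$ and $\bar\rho_i=\Gamma^{-44}\rho_1$ on $B_1$. Set $\bar\rho_i=\Gamma^{44}\rho_t$ on $Z_t\cap B_{t+1}$, or on all of $Z_t$ if $t$ is the last task. Then, for every $t$,

$$\bar\rho_i\le\Gamma^{-44}\rho_t\quad(i\in B_t),\qquad \bar\rho_i\ge\Gamma^{44}\rho_t\quad(i\in Z_t). \tag{9}$$

For each task, compute the point $v^\circ\in\mathcal A_J$ of least $\rho$-norm and set

$$U=\max\{\alpha,\ \beta/\rho,\ \theta\|v^\circ\|_\rho\}.$$

The *units of the task* are given by the map $(x,s)\mapsto(x,s/\rho)/U$. Let $v^a\in\mathbb R^{2n}$ equal $v^\circ$ on each $J_t$, expressed in the units of task $t$, and let it vanish elsewhere. Then $\|v^a\|\le\sqrt n/\theta$. It follows that

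$$\Phi_\theta(v^a+\mathcal L(\bar\rho))=\{s'=\tilde Mx'+g\},\qquad \|g\|\le4(1+\theta^{-1})\|v^a\|\le\theta^{-3}.$$

The sets $B_t$ are nested, so one Cholesky elimination of $M$ in a compatible order gives all the spaces $\mathcal A_{J_t}$. The sets $J_t$ are disjoint. Hence the points $v^\circ$, the matrix $\tilde M$ and the vector $g$ cost $O(n^3)$ operations in total.

Apply Theorem 3.2. For an iterate $(x',s')$, let $v=\Phi_\theta^{-1}(x',s')$. Then $v-v^a\in\mathcal L(\bar\rho)$ has norm at most $\theta^{-7}=\Gamma^{21}$. By (9) and Proposition 2.2(b), its restriction to $J_t$ is within $K^2\Gamma^{21}\Gamma^{-22}\le1$ of the graph of $M_{J_t}/\rho_t$.

We now fix one task and work in its units. We have shown that

$$\mathrm{dist}(v_J,\mathcal A_J)\le1. \tag{10}$$

Put $\lambda=1+\|\Phi_\theta(v_J)-v_J\|$, and call the iterate *acceptable* if $\sqrt\mu\ge8K\lambda$. From the acceptable iterate with least $\mu$, define

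$$J'=\{i\in J:x_i'\ge s_i'\},\qquad J''=J\setminus J',\qquad \tau=20K^2\sqrt\mu\;U.$$

Here $\tau$ is in the original units, and $\tau>U$.

**Existence of an acceptable iterate, and proof of (5).** For a complementary $v^c$, let $C=\max\{1,\mathrm{dist}(v^c,\mathcal A_J),\theta\|v^c\|\}$. Lemma 2.1(b) and (10) give

$$\lambda\le25C+2\sqrt{2\theta n\mu}.$$

Since $\theta\le1/(2048nK^2)$, every iterate with $\sqrt\mu\ge400KC$ is acceptable. For $v^c=0$ we have $C\le1/\theta$, so the iterate with $\mu=\theta^{-8}$ is acceptable.

The selected iterate thus has $\sqrt\mu\le800KC$ for every $v^c$. In the original units, $\|v^\circ\|_\rho\le\|v^c\|_\rho+\mathrm{dist}_\rho(v^c,\mathcal A_J)$. Hence $CU$ is at most twice the maximum in (5). Inequality (5) follows from $32000K^3\le K^5$.

**Proof of (4).** By (10), there is a point $(\bar x,\bar s)$ of the rescaled space $\{s=Mx+q\}$ with

$$\bar s_B=0,\qquad \bar x_Z=0,\qquad \|(\bar x,\bar s)_J-(x',s')_J\|\le\lambda.$$

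Let $i\in J'$. Since $\mu/2\le x_i's_i'\le2\mu$, we have $\bar x_i\ge\sqrt\mu/2$ and $\bar s_i\le2\sqrt\mu$.

Suppose that $s_i^*>20K^2\sqrt\mu$. Then $x_i^*=0$, so $(\xi,\zeta)=(\bar x,\bar s)-v^*$ has $\xi_i\ge\sqrt\mu/2$ and $\zeta_i\le-18K^2\sqrt\mu$. Proposition 2.2(a) is unaffected by the change of units. It gives $k$ with

$$\xi_k\zeta_k>0,\qquad |\xi_k|\ge\frac{\sqrt\mu}{2K}\ge4\lambda,\qquad |\zeta_k|\ge18K\sqrt\mu\ge4\lambda.$$

On $B$ we have $|\zeta_k|=s_k^*\le1$, and on $Z$ we have $|\xi_k|=x_k^*\le1$. So $k\in J$, and two cases remain.

- If $\xi_k$ and $\zeta_k$ are negative, then $x_k^*s_k^*=0$ implies $\min\{\bar x_k,\bar s_k\}\le-4\lambda$. This contradicts $(x',s')>0$.
- If they are positive, then $x_k's_k'\ge(\xi_k-\lambda)(\zeta_k-\lambda)\ge\frac9{16}\cdot9\mu>2\mu$, which is again a contradiction.

Thus $s_i^*\le20K^2\sqrt\mu$ on $J'$. Exchanging the roles of $x$ and $s$ gives the bound on $J''$. Returning to the original units yields (4). $\blacksquare$

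### 4.3 Proof of Theorem 2.4

We begin with a consequence of (5). Suppose that integers $p,d$ and a number $C\ge1$ satisfy

$$\|x_J^*\|_\infty\le\Gamma^{p+2},\quad \|s_J^*\|_\infty\le\Gamma^{d+2},\quad \alpha\le C\Gamma^{p-1},\quad \beta\le C\Gamma^{d-1}. \tag{11}$$

Taking $v^c=v_J^*$ in (5) and using Proposition 2.2(b), we obtain

$$\tau\le K^7C\max\{\Gamma^{p-1},\ \Gamma^{d-1}/\rho\}. \tag{12}$$

The next lemma shows that Search succeeds without knowing $p$ or $d$.

**Lemma 4.2.** *Suppose that (11) holds with $C=1$ and that $d-p\in I$. Then, for each $i\in J$, some answer computed by Search certifies $x_i^*\le\Gamma^p$ or $s_i^*\le\Gamma^d$.*

**Proof:** Follow the branch whose interval contains $d-p$. We claim that at depth $k$, condition (11) holds with $C=K^{7k}$, and that all indices which have left $J$ are certified.

Consider step 2. If $j\le d-p$, then (12) gives $\rho\tau\le K^{7(k+1)}\Gamma^{d-1}\le\Gamma^d$. This certifies $J'$, and the second recursive call satisfies the claim. If $j\ge d-p$, then $\tau\le K^{7(k+1)}\Gamma^{p-1}\le\Gamma^p$. This certifies $J''$, and the first call satisfies the claim. If $j=d-p$, both parts are certified.

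It remains to treat step 3, where (11) holds with $C=K^{7k_0}=\Gamma/K^8$.

*Choice of the exponent.* Proposition 2.2(b), with $\rho=\Gamma^{d-p}$, gives $(\tilde x,\tilde s)\in\mathcal A_J$ with

$$\|\tilde x-x_J^*\|\le K^2C\Gamma^{p-1},\qquad \|\tilde s-s_J^*\|\le K^2C\Gamma^{d-1}.$$

In particular, $\|\tilde x\|\le\Gamma^{p+3}/2$ and $\|\tilde s\|\le\Gamma^{d+3}/2$. Since $\rho^-\le\Gamma^{d-p}\le\rho^+$, it follows that $\hat p\le p+4$ and $\hat d\le d+4$.

Put $p_0=\min\{p,\hat p\}$ and $d_0=\min\{d,\hat d\}$, and let $j$ be the point of $I$ nearest to $d_0-p_0$. This exponent is tried in step 3. There are integers $p',d'$ with

$$p_0\le p'\le p,\qquad d_0\le d'\le d,\qquad d'-p'=j.$$

Indeed, take $(p_0,d_0)$ if $d_0-p_0\in I$. Take $(d_0-j^+,d_0)$ if $d_0-p_0>j^+$, and take $(p_0,p_0+j^-)$ if $d_0-p_0<j^-$.

*Two comparison points.* We have $p'=p$ or $p'\ge\hat p$. In the first case let $(x^1,s^1)=(\tilde x,\tilde s)$ and $x^c=x_J^*$. Otherwise let $(x^1,s^1)$ be the point of $\mathcal A_J$ of least $\rho^+$-norm, and let $x^c=0$. In both cases $\alpha\le C\Gamma^{p'-1}$ and

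$$\|x^1-x^c\|\le K^2C\Gamma^{p'-1},\quad \|x^c\|_\infty\le\Gamma^{p'+2},\quad \|x^1\|\le\Gamma^{p'+3},\quad \|s^1\|\le\rho^+\Gamma^{p'+3}.$$

Symmetrically, $\beta\le C\Gamma^{d'-1}$, and there are $(x^2,s^2)\in\mathcal A_J$ and $s^c\in\{0,s_J^*\}$ with

$$\|s^2-s^c\|\le K^2C\Gamma^{d'-1},\quad \|s^c\|_\infty\le\Gamma^{d'+2},\quad \|s^2\|\le\Gamma^{d'+3},\quad \|x^2\|\le\Gamma^{d'+3}/\rho^-.$$

The pair $v^c=(x^c,s^c)$ is complementary.

*Combining the points.* Since $I\cap\mathcal S=\emptyset$, Proposition 2.2(c) shows that each eigenvalue of $M_J$ is at most $\Gamma^{-5}\rho^-$ or at least $\Gamma^5\rho^+$. Let $P_-$ and $P_+$ be the corresponding spectral projections. Using $s^1-s^2=M_J(x^1-x^2)$, we see that

$$\big(x^1+M_J^{-1}P_+(s^2-s^1),\ \ s^2+M_JP_-(x^1-x^2)\big)\in\mathcal A_J.$$

Because $d'-p'\in I$, the two correction terms have norms at most $2\Gamma^{p'-2}$ and $2\Gamma^{d'-2}$, respectively. For $\rho=\Gamma^j$ we therefore have

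$$\mathrm{dist}_\rho(v^c,\mathcal A_J)\le K^3C\Gamma^{p'-1},\qquad \theta\|v^c\|_\rho\le K\Gamma^{p'-1}.$$

Now (5) gives $\tau\le K^8C\Gamma^{p'-1}=\Gamma^{p'}\le\Gamma^p$ and $\rho\tau\le\Gamma^{d'}\le\Gamma^d$. $\blacksquare$

We next define a potential, which is used only in the analysis. Mark all integers that are at most $\ell_0$. For each $x_i^*>0$, also mark $\mathrm{lev}(x_i^*)$ and the two preceding integers. Define $\phi:\mathbb Z\to\mathbb Z$ by $\phi(\ell_0)=0$ and

$$\phi(p)-\phi(p-1)=\begin{cases}1&\text{if $p$ is marked,}\\0&\text{otherwise.}\end{cases}$$

Define $\psi$ in the same way from $s^*$. Since $v^*$ has at most $n$ positive entries, $\max\phi+\max\psi\le3n$. The potential is

$$\sigma=\max_i\{\phi(p_i)+\psi(d_i)\}.$$

**Lemma 4.3.** *Every phase decreases $\sigma$ by at least one.*

**Proof:** Let $\sigma$ be the value at the start of the phase. The loop condition gives $\sigma\ge0$. Steps (a) and (b) create no new labels.

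Call an integer pair $(p,d)$ *good* if $\phi(p)+\psi(d)\ge\sigma-2$. A good pair has $\phi(p),\psi(d)\ge-3n-2$, and hence $p,d>\ell_-$. Every pair that dominates a good pair is good.

Suppose that the label of $i$ dominates a good pair $(p,d)$. Then $\phi(p_i)\le\sigma-\psi(d)\le\phi(p)+2$. If $x_i^*>\Gamma^{p+2}$, the interval $(p,p_i]$ would contain three marked integers, which is impossible. The same argument applies to $s_i^*$, so

$$x_i^*\le\Gamma^{p+2},\qquad s_i^*\le\Gamma^{d+2}. \tag{13}$$

The layers whose labels dominate a good pair form a run, if there are any. By (13), the data of this run satisfy (11) with $C=1$.

*Effect of step (b).* Fix a good pair, and suppose that its run has $k\ge3$ layers. For each interior layer $t$ of the run, the pair $(p^{t+1},d^{t-1})$ is good, and its own run is $[t-1,t+1]$. By (12), layer $t$ passes.

By maximality of the chosen set, each interior layer is removed or is adjacent to a removed layer of the run. So at least $(k-2)/3$ layers of the run disappear in each repetition. After step (b), the run of every good pair has at most two layers.

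*Effect of steps (c) and (d).* If the run of a good pair $(p,d)$ is $[t,t']$, then

$$p^{t'+1}<p\le p^{t'},\qquad d^{t-1}<d\le d^t.$$

Thus $d-p$ belongs to the interval used in step (c), and Lemma 4.2 applies. Indices outside the run already have $p_i<p$ or $d_i<d$. After step (d), every index therefore satisfies $p_i\le p$ or $d_i\le d$, for every good pair $(p,d)$.

In particular, for each new label the pair $(p_i-1,d_i-1)$ is not good. Hence

$$\phi(p_i)+\psi(d_i)\le\phi(p_i-1)+\psi(d_i-1)+2\le\sigma-1.\qquad\blacksquare$$

**Proof of Theorem 2.4:** *Number of phases.* Initially $\sigma\le\min\{3n,\ 2(\ell_+-\ell_0)\}$, and a phase begins only if $\sigma\ge0$. Also $\ell_+-\ell_0\le2+\log_\Gamma(12n/\delta^2)$. Lemma 4.3 and (3) give both bounds on $\nu$.

*Work per phase.* Each repetition in step (b) produces three chains, one for each residue of $t$ modulo $3$.

In step (c), divide the runs into three families: single layers, pairs starting at an odd layer, and pairs starting at an even layer. Within a family, the sets $J$ are disjoint and ordered, and the intervals $I$ are disjoint and increasing. The recursion preserves this, because $J'$ precedes $J''$ and receives the lower interval.

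The tasks of step 2 of Search at a given depth therefore form one chain per family. The tasks of step 3 form nine chains per family, and the distances needed there take one further Cholesky elimination and $O(n^3)$ operations.

A phase thus answers $O(\log N)$ chains. Proposition 2.3 and Theorem 3.2 give the stated counts. Forming $M$ and $q$, sorting $\mathcal S$, and performing the last step of the algorithm take $O(N^3)$ operations.

*Accuracy.* In the last step, let $(\xi,\zeta)=(x',s')-v^*$. The entries of $\xi_Z$ and $\zeta_B$ are at most $\Gamma^{\ell_0}$ in absolute value. Lemma 2.1(a) gives

$$(\delta/3)\|(\xi,\zeta)\|^2\le\xi^T\zeta\le\sqrt n\,\Gamma^{\ell_0}\|(\xi,\zeta)\|.$$

Thus $\|(\xi,\zeta)\|\le\delta R$ and $\|(x',s')\|\le5R$. Applying $\Phi_\delta^{-1}$ moves $(x',s')$ by at most $10\delta R$. Therefore

$$\|(\hat x,\hat s)-v^*\|\le11\delta R=\eta R_0/2.$$

The output consequently satisfies $(x,s)=(1-\eta)v^*+f$ with $f>0$ and $\|f\|\le2\eta R$. So $(x,s)>0$ and

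$$x^Ts\le\|v^*\|\,\|f\|+\|f\|^2/2\le10\eta R^2=\epsilon\,(x^0)^Ts^0.$$

Finally, $r$ is affine and $r(\hat w)=0$, so $r(w)=\eta r(w^0)$. By (3), $\eta\le\epsilon$. $\blacksquare$

## 5 Concluding Remarks

For diagonal $Q$ and a known bound $\kappa$, we have replaced the $O(n^2\log\epsilon^{-1})$ outer iteration bound of [8] by one of order $n^{3/2}$, up to logarithms of $N$ and $\kappa$. Independence of the Hessian weights also plays a role inside the proof. It lets us add the weights $\delta$ and $1/\delta$ at no cost in the bound $\nu\le3n+1$, so that no nondegeneracy or strict complementarity assumption is needed.

The result has several limitations. The high accuracy comes from the exact linear algebra between the path-following runs, so the method is not matrix-free. The constants are very large, and we make no claim about bit complexity. The output is an $\epsilon$-solution and need not lie in a neighborhood of the central path of (1).

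Two questions remain open here. One is whether the factor $\log^2N$ can be removed. The other is whether the dense computations can be replaced by factorizations of order $m+l$.
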